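\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sol}{\mathsf{S}}

\title{A nested burn-in gives unbiased gradients for gated recurrent networks at a cost independent of their memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for truncated backpropagation through time require windows as long as the memory of the network. In this paper, we show that the length of the memory need not affect the cost of training. We consider smooth gated recurrent networks whose state has bounded sensitivity to perturbations entering through the gates, and whose units operate on $r$ time scales of arbitrary length. For every data sequence, we construct an exactly unbiased estimator of the untruncated gradient. It has unit variance and needs $M^{O(r)}$ cell evaluations in expectation, where $M$ collects the width, smoothness and sensitivity. Neither the sequence length nor the forgetting rate appears, and the dynamics need not be contractive. Two lower bounds complete the picture. The cost $M^{\Omega(r)}$ is unavoidable, and every method that learns from shuffled windows shorter than the memory has constant worst-case regret, already for a single unit.
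\end{abstract}

\section{Introduction}

Recurrent neural networks (RNNs) are commonly fitted to a long time series by truncated backpropagation through time (TBPTT) \citep{WP}. Each update uses a short window, on which the network is started from zero. The first $m$ outputs can be discarded as a washout or burn-in phase \citep{Jaeger}. \citet{SHLM} gave this device a theoretical basis: if the network forgets its initial state at rate $\lambda$, the regret with respect to untruncated training is controlled by $\lambda^m$. \citet{SM} subsequently bounded the gradient error caused by both ends of the window, see also \citet{MH,AFF}.

These bounds become informative once the window is at least of the order of the memory $1/(1-\lambda)$. Long memory, however, is the purpose of gated architectures \citep{Cho,TO18}, and the experiments of \citet{SHLM} report $\lambda$ between $0.99$ and $0.9999$. The available alternatives do not remove the difficulty. Randomized truncation eliminates the bias \citep{TO17,BA}, but it still traverses every step between a cause and its effect. State encoders \citep{BST} see only a window themselves. Parallel evaluation \citep{GWSL} saves time but not work, and architectures that skip updates \citep{Koutnik} change the model.

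This leads to two questions.
\begin{enumerate}\itshape
\item Must the cost of an accurate training step grow with the memory of the network?
\item If not, which property of the network determines this cost?
\end{enumerate}

We answer both by replacing the contiguous burn-in with a random hierarchy of short ones. Our construction builds on two lines of work. Advancing slow variables by short simulations of the fast ones is the principle of heterogeneous multiscale and telescopic projective methods \citep{EE,GK,ELV}, and sampling the time argument is the principle of randomized Euler schemes \citep{JN}. Here, the input is an arbitrary sequence, no separation of scales is assumed, and we show that the errors of the different levels add up instead of multiplying.

To remove the remaining bias, we use randomized telescoping \citep{RG,BG}, linearization at a rough estimate \citep{Grill}, residual correction \citep{Halton}, and cancellation of signed weights \citep{Arnow}. Existing results on nested expectations do not suffice for this step. They have a cost that grows with the nesting depth \citep{BJK,SW}, which here is the sequence length, or they rely on a contraction \citep{Grill}.

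Our findings are as follows.
\begin{itemize}
\item \emph{Upper bound:} The untruncated gradient can be sampled without bias, with variance and cost independent of the sequence length and the memory (Theorem~\ref{thm:main}). Short shuffled windows cannot achieve this (Theorem~\ref{thm:window}).
\item \emph{Optimality:} The worst-case cost is $M^{\Theta(r)}$ (Theorem~\ref{thm:lower}). It is governed by the number of time scales, and their lengths are irrelevant.
\end{itemize}

\section{Gated recurrent neural networks}

Let $\{(x_t,y_t)\}_{t=1}^T$ be an arbitrary data sequence. We consider an RNN with state $h_t\in\R^d$ and parameter $\theta\in\R^p$, written as
\begin{equation}\label{eq:rnn}
h_t=f(h_{t-1},x_t;\theta)=h_{t-1}+\Lambda F_t(h_{t-1};\theta),\qquad \Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_d).
\end{equation}
The second equality defines $F_t$. The \emph{rate} $\alpha_i\in(0,1]$ describes how far the gate of unit $i$ can open. The rates are known and may be chosen anew for each $\theta$, but they are held fixed when we differentiate. The initial state satisfies $\|h_0\|\le1$ and is either fixed or a part of $\theta$. Throughout, $\|\cdot\|$ is the maximum norm on states, and $|\cdot|$ is the Euclidean or Frobenius norm, which we also use for parameters. We write $D$ for the derivative with respect to the state.

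The loss at time $t$ is $\ell_t(h_t;\theta)$, for example the squared error or the cross-entropy of an output layer with respect to $y_t$. Let $\cH=[-2,2]^d$. We impose two conditions at the parameter under consideration.

\begin{ass}[Regularity]\label{ass:reg}
The functions $F_t$ and $\ell_t$ are three times continuously differentiable in $(h,\theta)$. For all $t$ and $h\in\cH$, they and their derivatives up to order three are bounded by $B\ge2$, and $\|f(h,x_t;\theta)\|\le\max\{1,\|h\|\}$.
\end{ass}

\begin{ass}[Bounded gain]\label{ass:gain}
There is $\Gamma\ge1$ such that, along every trajectory of \eqref{eq:rnn} started in $\cH$ at any time $s$, the solutions of
\begin{equation}\label{eq:lin}
u_t=u_{t-1}+\Lambda\big(DF_t(h_{t-1})u_{t-1}+w_t\big),\qquad u_s=0,
\end{equation}
satisfy $\max_t\|u_t\|\le\Gamma\max_t\|w_t\|$.
\end{ass}

Assumption~\ref{ass:gain} states that gradients do not explode: $u_t$ is the derivative of $h_t$ with respect to the weight of an additional input $w$ that enters through the gates. It is required only along the training inputs. It does not limit the memory, since unit $i$ moves by at most $B\alpha_i$ per step and $\alpha_i$ may be arbitrarily small. Section~\ref{sec:examples} gives examples in which $B$ and $\Gamma$ do not depend on the rates.

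The \emph{number of time scales} $r$ is the smallest number of intervals of the form $[a,Ba]$ that cover $\{\alpha_1,\dots,\alpha_d\}$. Note that $r\le d$. We set
\[
M:=2dB\Gamma .
\]

\section{Training objective and cost}

Full BPTT minimizes the performance
\begin{equation}\label{eq:P}
P(\theta)=\frac1T\sum_{t=1}^T\ell_t(h_t;\theta).
\end{equation}
Following \citet{SHLM}, we assess a trained parameter by its regret, which we take to be $P(\theta)-\inf P$. TBPTT replaces $P$ by an average over windows of length $N$, each with a burn-in $m<N$. Its regret can therefore be positive even if the optimization is exact.

We measure cost in \emph{cell evaluations}. One evaluation reads the data at one time $t$ and returns $F_t$, $\ell_t$ and their first two derivatives at one state. Thus, a BPTT gradient costs $O(T)$ and a TBPTT gradient costs $O(N)$. As usual in oracle complexity, other operations, including the generation of random time indices, are not counted.

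\section{Guarantees independent of the memory}

\subsection{A multiscale perspective}

Suppose that we can simulate the network over blocks of length $L'$ and wish to simulate it over a block of length $L>L'$. We can always \emph{split} the block and process its $L/L'$ parts in order.

If no time constant $1/\alpha_i$ lies in or near $[L',L]$, we can instead \emph{skip} most parts. The slow units then hardly move during the block, and the fast units forget within one part. A window made of two consecutive parts, the first serving as burn-in, therefore reveals the drift of the slow units during the second. A few random windows determine their total drift, however large $L/L'$ is.

Splitting is needed only near the $r$ time scales, and each gap between them is crossed by one skip. We call the resulting procedure the \emph{nested burn-in}. It is run at a fixed accuracy. Its error is then corrected by a branching recursion with at most $1/2$ expected offspring per call.

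\subsection{Main results}

All constants hidden in $O(\cdot)$ are absolute.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:reg} and \ref{ass:gain} hold at $\theta$. For every $\nu\in(0,1]$, there is a randomized algorithm whose output $\hat g$ has the following properties:
\begin{align*}
&\text{1. Exactness:} && \E\,\hat g=\nabla P(\theta),\\
&\text{2. Variance:} && \E|\hat g-\nabla P(\theta)|^2\le\nu^2,\\
&\text{3. Cost:} && \text{at most } M^{O(r)}\nu^{-2}\text{ cell evaluations in expectation.}
\end{align*}
The same holds for estimating $P(\theta)$ or any single state $h_t$.
\end{thm}

The proof is given in Appendices~\ref{app:stab}--\ref{app:bias}. The cost does not depend on $T$, on $p$, or on the sizes of the rates. Stochastic gradient descent (SGD) with $\hat g$ has the objective $P$ itself. Hence the regret of an exact minimizer, which is the quantity bounded by \citet{SHLM}, is zero. We also obtain a bound for the whole training run.

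\begin{cor}\label{cor:sgd}
Let $\Theta$ be closed and convex, with projection $\Pi$. Suppose that both assumptions hold at every $\theta\in\Theta$, with the same $B,\Gamma$ and at most $r$ time scales. There is a step size $\gamma=M^{-O(1)}$ such that, for every $\epsilon\in(0,1]$, projected SGD finds $\hat\theta$ with
\[
\E\big|\gamma^{-1}\big(\hat\theta-\Pi(\hat\theta-\gamma\nabla P(\hat\theta))\big)\big|^2\le\epsilon^2
\]
using $M^{O(r)}\epsilon^{-4}$ cell evaluations in expectation.
\end{cor}

The next result shows that no tuning of the ordinary burn-in gives a guarantee independent of the memory.

\begin{thm}\label{thm:window}
For every integer $\tau\ge2$, there is a network with $d=r=\Gamma=1$, $B=O(1)$, forgetting rate $1-1/\tau$ and convex $P$, together with two data sequences, such that the following holds.
\begin{enumerate}
\item Every method that depends on the data only through the multiset of its windows of length $N\le\tau$ has expected regret at least $2\cdot10^{-5}$ on one of the sequences.
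\item Suppose that a gradient estimator sees only the contents of one uniformly placed window, whose length $N$ is random and independent of the data. If it is unbiased with second moment at most $\sigma^2$ on both sequences, then $\E N\ge10^{-4}\tau/\sigma^2$.
\end{enumerate}
\end{thm}

The first part covers every burn-in length, every weighting of the positions in a window, and every state encoder that works within the window. Finally, the exponent in Theorem~\ref{thm:main} has the right order, even if bias is allowed.

\begin{thm}\label{thm:lower}
For all $r\ge1$ and $\Gamma\ge(20r)^{10}$, there is a network with $d=r$ and $B=O(1)$ that satisfies both assumptions for all binary inputs and has the following property for a suitable $T$. Every algorithm that estimates $\nabla P(\theta)$ with mean squared error at most $10^{-3}$ on all such inputs reads, on one of them, at least $\frac12\Gamma^{r/2}\ge\frac12M^{r/4}$ data points in expectation.
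\end{thm}

Theorems~\ref{thm:window} and \ref{thm:lower} are proven in Appendix~\ref{app:lower}.

\begin{rem}
Theorem~\ref{thm:main} is a complexity result. Its constants are large, and we make no claim about practical speed. Unlike the output stability assumed by \citet{SHLM}, our assumptions concern the state and require smoothness. The theorem is useful when long memory comes from slow units. For a fast, lightly damped oscillator, $\Gamma$ itself is of the order of the memory.
\end{rem}

\section{Examples}\label{sec:examples}

\paragraph{Gated recurrent units.}
A GRU has the update $h+z\odot(c-h)$, where $\|c\|\le1$, $z_i=\operatorname{sig}(b_i+s_i)$, and $\operatorname{sig}$ is the logistic function. Let the inputs and all parameters except the gate biases $b_i$ be bounded, so that $|s_i|\le S$ on $\cH$. Choose $\alpha_i=\operatorname{sig}(b_i+S)$. Then $e^{-2S}\le z_i/\alpha_i\le1$. The first three derivatives of $\operatorname{sig}$ are bounded in modulus by $\operatorname{sig}$, so Assumption~\ref{ass:reg} holds uniformly in the gate biases. If $\|I+DF_t\|\le1-1/\Gamma$ on $\cH$, induction in \eqref{eq:lin} gives Assumption~\ref{ass:gain}, whatever the rates.

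\paragraph{One time scale.}
Let all rates equal $\alpha$, as for a finely sampled continuous-time model. Suppose that $\|\partial h_t/\partial h_s\|\le c_1(1-c_2\alpha)^{t-s}$ along all trajectories, which allows transient growth. Then Assumption~\ref{ass:gain} holds with $\Gamma=\max\{1,c_1/c_2\}$. The cost is polynomial in $d,B,\Gamma$ and does not depend on $\alpha$.

\paragraph{Deep input-gated networks.}
Consider $L$ layers of the form $h+z\odot(c-h)$ with gates as above, where $s$ and $c$ are smooth functions of the input and the lower layers only, as in minGRU \citep{Feng}. Rescale the layers successively so that $\|c\|\le1$. Then $DF_t$ is triangular with diagonal entries in $[-1,-e^{-2S}]$. Induction over the layers gives $\Gamma\le((1+B)e^{2S})^L$. Hence both assumptions hold for arbitrary bounded weights, uniformly in the gate biases.

\section{Conclusions}

For smooth gated networks with bounded gain, the truncation error can be removed entirely at a cost that does not grow with the memory or the sequence length. The worst-case cost is $M^{\Theta(r)}$, where $r$ is the number of time scales. It remains open whether a simplified nested burn-in is competitive in practice.

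\appendix
\section{Theoretical analysis}

We fix $\theta$ and omit it where possible. The letter $C$ denotes a quantity of the form $M^{O(1)}$, which may change from line to line. It never depends on $T$, the rates, or the accuracy parameters introduced below. In particular, factors of $d$ and $r$ are absorbed in $C$. The proof of Theorem~\ref{thm:main} has three parts.
\begin{enumerate}
\item Lemmas~\ref{lem:robust} and \ref{lem:forget} show that the network tolerates small disturbances and that fast units forget quickly.
\item Proposition~\ref{prop:pilot} shows that the nested burn-in approximates the state and its sensitivity to the entire past.
\item Lemmas~\ref{lem:sample}--\ref{lem:rec} turn this approximation into an unbiased estimator.
\end{enumerate}

\subsection{Stability estimates}\label{app:stab}

Fix an input with $\|w_k\|\le1$ for all $k$. We combine \eqref{eq:rnn} and \eqref{eq:lin} into a system for $\zeta=(h,u)$ and add a disturbance $\rho$:
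\begin{equation}\label{eq:ext}
\zeta_k=\zeta_{k-1}+\Lambda\bar F_k(\zeta_{k-1})+\rho_k,\qquad \bar F_k(h,u)=\big(F_k(h),\,DF_k(h)u+w_k\big).
\end{equation}
Here, $u_i$ has the same rate as $h_i$, and we keep the symbols $\Lambda$ and $\alpha_i$. A trajectory is \emph{exact} if $\rho=0$. Let $\cZ=\{\zeta:\|\zeta\|\le3/2\}$. For a starting time $s$, define
\[
[\rho]:=\max_k\Big\|\sum_{s<j\le k}(I-\Lambda)^{k-j}\rho_j\Big\|.
\]
Note that $[\Lambda w']\le\max_k\|w'_k\|$ for any sequence $w'$.

\begin{lem}[Robustness]\label{lem:robust}
There is $C_0=M^{O(1)}$ such that every trajectory of \eqref{eq:ext} with $\zeta_s\in\cZ$ and $[\rho]\le1/C_0$ has the following properties.
\begin{enumerate}
\item It stays within $C[\rho]$ of the exact trajectory from $\zeta_s$. It lies in a fixed set $\cH\times\{\|u\|\le C\}$, on which $\bar F_k$ and its first two derivatives are bounded by $C$.
\item Every solution of $v_k=v_{k-1}+\Lambda D\bar F_k(\zeta_{k-1})v_{k-1}+\rho'_k$ satisfies
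\begin{equation}\label{eq:linest}
\|v_k\|\le C\big(\|v_s\|+[\rho']\big).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
First consider any system $v_k=v_{k-1}+\Lambda A_kv_{k-1}+\rho'_k$ with $\|A_k\|\le C$ and gain at most $C$ in the sense of Assumption~\ref{ass:gain}. Put
\[
e_k=(I-\Lambda)^{k-s}v_s+\sum_{s<j\le k}(I-\Lambda)^{k-j}\rho'_j .
\]
Then $v-e$ starts at zero and solves the same system with $\rho'_k$ replaced by $\Lambda(I+A_k)e_{k-1}$. This gives \eqref{eq:linest} for such a system.

Applied to \eqref{eq:lin}, this estimate shows that exact trajectories from $\cZ$ have $\|u_k\|\le C$. They have $\|h_k\|\le3/2$ by Assumption~\ref{ass:reg}. Along them, $D\bar F_k$ is bounded by $C$ and block triangular, with both diagonal blocks equal to $DF_k$. Two applications of Assumption~\ref{ass:gain} show that its gain is at most $C$. Thus \eqref{eq:linest} holds along exact trajectories.

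Let $\Delta_k$ be the difference between the disturbed and the exact trajectory. As long as $\|\Delta_j\|\le1/2$ for $j<k$, Taylor's formula and \eqref{eq:linest} give
\[
\|\Delta_k\|\le C\Big([\rho]+\max_{j<k}\|\Delta_j\|^2\Big).
\]
For large $C_0$, induction yields $\|\Delta_k\|\le2C[\rho]\le1/2$, which proves the first claim. The Jacobians along the two trajectories differ by at most $C[\rho]$. Treating this difference as an input adds $C[\rho]\max_j\|v_j\|$ to the right-hand side of \eqref{eq:linest}. For large $C_0$, this term can be absorbed on the left.
\end{proof}

\begin{lem}[Fast units forget]\label{lem:forget}
Let two trajectories start at the same time from $\zeta,\zeta'\in\cZ$ and have the same disturbance, with $[\rho]\le1/C_0$. Their distance never exceeds $C\|\zeta-\zeta'\|$. Moreover, let $k\ge1$ and $\eta>0$, and suppose that each coordinate $i$ satisfies either
\[
\alpha_ik\ge1/\eta\qquad\text{or}\qquad \alpha_ik\le\eta\ \text{ and }\ |\zeta_i-\zeta_i'|\le\eta.
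\]
Then their distance after $k$ steps is at most $C\eta$.
\end{lem}

\begin{proof}
We count time from the start and differentiate along the segment from $\zeta$ to $\zeta'$. It suffices to bound the solution $v$ of the homogeneous linearization with $v_0=\zeta'-\zeta$. The first claim is then \eqref{eq:linest}. In particular $\|v_j\|\le C$, so the coordinates of the second kind satisfy $|v_{j,i}|\le\eta+C\alpha_ik\le C\eta$ for $j\le k$.

The sequence $(j/k)v_j$ starts at zero and solves the linearization with $\rho'_j=v_j/k$. On the first $k$ steps, a coordinate of the first kind contributes at most $C/(\alpha_ik)\le C\eta$ to $[\rho']$. A coordinate of the second kind contributes at most $\max_{j\le k}|v_{j,i}|\le C\eta$. Now \eqref{eq:linest} gives $\|v_k\|\le C\eta$.
\end{proof}

\subsection{The nested burn-in}\label{app:nested}

Along the trajectory from $h_0$, write the solution of \eqref{eq:lin} with $u_0=0$ as $u_t=\sum_{s=1}^tG_{t,s}w_s$. Assumption~\ref{ass:gain} gives $\sum_s|G_{t,s}|\le C$.

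\begin{prop}\label{prop:pilot}
Let $\delta\in(0,1)$. For each $t$, there is a randomized procedure with at most $n=(M/\delta)^{O(r)}$ cell evaluations that returns $a_t\in\cH$ and matrices $\hat G_{t,s}$, $1\le s\le t$, such that
\[
\E\|a_t-h_t\|^4\le\delta^4,\qquad \sum_s|\E\hat G_{t,s}-G_{t,s}|\le\delta,\qquad |\hat G_{t,s}|\le C.
\]
The set $\cT$ of times it visits is determined by a random seed that is independent of the data, and $\hat G_{t,s}=0$ for $s\notin\cT$.
\end{prop}

We set $a_0=h_0$. For $t\ge1$, we may assume that $t\ge2$ is a power of two. Indeed, we can prepend steps with $F(h)=h_0-h$ and zero input. They keep the state $(h_0,0)$ fixed, preserve the invariance in Assumption~\ref{ass:reg}, and have gain one. By \eqref{eq:linest}, the padded system has gain at most $C$, so both lemmas apply to it.

\paragraph{Levels.}
Let $\eta\le1/M$ be small, and put $\beta=e^{-1/\eta}$ and $q=\lceil2\eta^{-2}\log(4d/\beta)\rceil$. Call the doubling from $2^k$ to $2^{k+1}\le t$ \emph{active} if one of the $r$ intervals $[a,Ba]$ covering the rates satisfies $Ba2^{k+1}>\eta$ and $a2^k<\eta^{-2}$. The active doublings form a union of $r$ intervals, each containing at most $\log_2(4B/\eta^3)$ doublings.

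The maximal runs of active and of inactive doublings define lengths $1=L_0<\dots<L_J=t$ with $J\le2r+1$. On an inactive run from $L'=L_{j-1}$ to $L=L_j$, every coordinate is
\begin{equation}\label{eq:gap}
\text{\emph{slow}: }\ \alpha_iL\le\eta,\qquad\text{or}\qquad\text{\emph{fast}: }\ \alpha_iL'\ge\eta^{-2}.
\end{equation}
This holds for each single inactive doubling, and a coordinate cannot change its type between two consecutive ones.

\paragraph{The procedure.}
A \emph{$j$-block} is a time interval $((b-1)L_j,bL_j]$ with integer $b$. We define a procedure $\Sol_j$ that maps a state $\zeta$ at the start of a $j$-block to a state at its end. Every call uses fresh randomness.
\begin{itemize}
\item $\Sol_0$ performs one exact step of \eqref{eq:ext}. If $h\notin\cH$, it evaluates $F_k$ and $DF_k$ at the projection of $h$ onto $\cH$.
\item \emph{Split} (active run): $\Sol_j$ applies $\Sol_{j-1}$ successively to the $(j-1)$-blocks $I_1,\dots,I_{L/L'}$ that make up the block.
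\item \emph{Skip} (inactive run): We first describe \emph{experiment $b$}. Put $\zeta^1=\zeta$. For $b>1$, obtain $\zeta^b$ by applying $\Sol_{j-1}$ to $\zeta$ on $I_{b-1}$, which is the burn-in. Then apply $\Sol_{j-1}$ to $\zeta^b$ on $I_b$, and call the result $\zeta^b+Y^b$.

$\Sol_j$ draws independent uniform indices $b_1,\dots,b_q$. It performs the experiments for these indices and for $b=L/L'$, each distinct experiment once. It returns the fast coordinates of the result of experiment $L/L'$, and the slow coordinates of
\[
\zeta+\frac{L}{L'}\cdot\frac1q\sum_{l=1}^qY^{b_l}.
\]
\end{itemize}
The times visited depend only on the random indices. The $h$-part of the output does not depend on $(u,w)$, and the $u$-part is linear in $(u,w)$.

Put $n_0=1$. Let $n_j=(L/L')n_{j-1}$ for a split and $n_j=(2q+3)n_{j-1}$ for a skip. Then $\Sol_j$ costs at most $n_j$, and
\begin{equation}\label{eq:size}
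n:=n_J\le(4B/\eta^3)^r(2q+3)^{r+1}=\eta^{-O(r)}.
\end{equation}

\paragraph{Error analysis.}
Bounding the output error level by level would lose a factor $C$ at each level. We avoid this by showing that the output is the endpoint of a disturbed trajectory, to whose disturbance each level contributes one small term.

Let $\varepsilon=C_*\eta$, where $C_*\ge1$ is fixed below. A disturbance is \emph{$j$-admissible} if
\[
|\rho_{k,i}|\le\varepsilon\sum_{1\le l\le j,\ L_l\mid k}\min\{1,\alpha_iL_l\}\qquad\text{for all }k,i.
\]
This property is preserved by concatenation. Since $\min\{1,x\}\le2(1-e^{-x})$ for $x\ge0$, it implies $[\rho]\le2J\varepsilon$. We take $\eta$ so small that $2J\varepsilon\le1/C_0$. By Lemma~\ref{lem:robust}, an admissible trajectory from $\cZ$ then stays within $C\varepsilon$ of the exact one. The sum of $|\rho_{k,i}|$ over a $j$-block is at most $J\varepsilon\alpha_iL_j$. Therefore
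\begin{equation}\label{eq:move}
\text{coordinate $i$ of a $j$-admissible trajectory moves by at most $C\alpha_iL_j$ within a $j$-block.}
\end{equation}
These constants $C$, and those in the next proof, do not depend on $C_*$.

\begin{lem}\label{lem:backward}
There is $C_*=M^{O(1)}$ such that the following holds for all $\eta$ below a threshold $M^{-O(1)}$. Suppose that the exact trajectory from $\zeta$ has norm at most $\varrho_j:=1+(J-j)/(2J)$ on a $j$-block, including its start. Then, with probability at least $1-n_j\beta$, the call of $\Sol_j$ \emph{succeeds}: it returns the endpoint of a trajectory from $\zeta$ with a $j$-admissible disturbance.
\end{lem}

\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. We refer to the exact trajectory from $\zeta$ as the reference. We take $\eta$ so small that every deviation $C\varepsilon$ below is at most $1/(2J)=\varrho_{j-1}-\varrho_j$.

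\emph{Split.} Suppose that the calls so far have succeeded. Their trajectories, followed by the exact continuation, form an admissible trajectory. It stays within $C\varepsilon$ of the reference, so the next call satisfies the hypothesis with $\varrho_{j-1}$. Concatenation and a union bound give the claim.

\emph{Skip, step 1: a single experiment.} Let $b>1$. The exact trajectory that starts from $\zeta$ on $I_{b-1}$ has $\|h\|\le\varrho_j$ by Assumption~\ref{ass:reg}, and $\|u\|\le C$. After dividing $(u,w)$ by $C$, the induction hypothesis applies to the burn-in. By linearity, the following then holds with probability at least $1-n_{j-1}\beta$. The state $\zeta^b$ is within $C\varepsilon$ of the exact burn-in result, and by \eqref{eq:move} its slow coordinates are within $C\eta$ of those of $\zeta$.

The slow coordinates of the reference also stay within $C\eta$ of those of $\zeta$. By \eqref{eq:gap} and Lemma~\ref{lem:forget} with $k=L'$, the exact burn-in result is within $C\eta$ of the reference. Hence $\zeta^b$ is within $C\varepsilon$ of the reference. By the first claim of Lemma~\ref{lem:forget}, so is its exact continuation, and the induction hypothesis applies on $I_b$. For $b=1$, it applies directly.

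Thus, with probability at least $1-2n_{j-1}\beta$, experiment $b$ is \emph{good} in the following sense. We have $\zeta^b\in\cZ$, its slow coordinates are within $C\eta$ of those of $\zeta$, and $Y^b$ is the increment over $I_b$ of a trajectory from $\zeta^b$ with a $(j-1)$-admissible disturbance $\rho^b$.

\emph{Step 2: one trajectory for all experiments.} For the analysis, imagine that all $L/L'$ experiments are performed before the indices are drawn. Replace each one that is not good by the reference on $I_b$, with $\rho^b=0$. All experiments are then good. The replacement changes the output with probability at most $2(q+1)n_{j-1}\beta$.

Let $\tilde\zeta$ be the trajectory from $\zeta$ whose disturbance is the concatenation of all $\rho^b$. It is $(j-1)$-admissible, so it stays in $\cZ$, and its slow coordinates stay within $C\eta$ of those of $\zeta$.

On $I_b$, the trajectory $\tilde\zeta$ and the trajectory of experiment $b$ have the \emph{same} disturbance. By Lemma~\ref{lem:forget}, their distance after $k$ steps is at most $C\eta$ for $\eta L'\le k\le L'$, and at most $C$ before. If there is a fast coordinate, then $\eta L'\ge1$. If there is none, the distance is at most $C\eta$ throughout. In both cases, the distances sum to at most $C\eta L'$ over $0\le k<L'$. Subtracting the two instances of \eqref{eq:ext}, we see that $Y^b_i$ differs from the increment of $\tilde\zeta_i$ over $I_b$ by at most $C\eta\alpha_iL'$.

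\emph{Step 3: sampling.} By \eqref{eq:move}, $|Y_i^b|\le C\alpha_iL'$. By Hoeffding's inequality, with probability at least $1-4de^{-q\eta^2/2}\ge1-\beta$, each sample mean $q^{-1}\sum_lY_i^{b_l}$ is within $C\eta\alpha_iL'$ of the mean over all $b$. Together with step 2, this shows that the output differs from the endpoint of $\tilde\zeta$ by at most $C\eta\alpha_iL$ in a slow coordinate and by at most $C\eta$ in a fast one.

Let $C_*$ be the larger of these two constants. They depend neither on $j$ nor on $\varepsilon$. Adding the difference to the disturbance at the last time of the block gives a $j$-admissible disturbance. The total failure probability is at most $(2(q+1)n_{j-1}+1)\beta\le n_j\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Run $\Sol_J$ from $(h_0,0)$, treating $w$ symbolically. Let $a_t$ be the $h$-part of the output, projected onto $\cH$, and write the $u$-part as $\sum_s\hat G_{t,s}w_s$. For each fixed $w$ bounded by one, Lemma~\ref{lem:backward} applies to $w/\Gamma$. Hence, with probability at least $1-n\beta$,
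\begin{equation}\label{eq:event}
\|a_t-h_t\|\le C\eta\qquad\text{and}\qquad\Big\|\sum_s(\hat G_{t,s}-G_{t,s})w_s\Big\|\le C\eta\le1.
\end{equation}

If some entry of some $\hat G_{t,s}$ exceeds $\Gamma+1$ in modulus, we set all these matrices to zero. To bound the probability of this event, let $w$ consist of independent random signs. Given such an entry, flipping the corresponding sign shows that $\|\sum_s\hat G_{t,s}w_s\|>\Gamma+1$ with probability at least $1/2$, in which case \eqref{eq:event} fails. The event therefore has probability at most $2n\beta$.

After this modification, we have $\E\|a_t-h_t\|^4\le C(\eta^4+n\beta)$ and, for every $w$ bounded by one,
\[
\Big\|\sum_s(\E\hat G_{t,s}-G_{t,s})w_s\Big\|\le C(\eta+n^2\beta).
\]
Maximizing over $w$ gives a bound of the same form for $\sum_s|\E\hat G_{t,s}-G_{t,s}|$. Finally, take $\eta=\delta M^{-c}$ with a large absolute constant $c$. Since $r\le M$, \eqref{eq:size} gives $n^2\beta\le\eta^4$, and all claims follow.
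\end{proof}

\subsection{Removing the bias}\label{app:bias}

From now on, \emph{estimator} means an unbiased estimator, and every call uses fresh randomness. The first lemma samples a signed sum with a number of calls governed by the mean weights. This matters because the random weights may be much larger than their means.

\begin{lem}[Cancellation]\label{lem:sample}
Let $\hat W_s$ be random matrices with means $W_s$ and $|\hat W_s|\le n$. Suppose that they are computed from a data-independent seed with at most $n$ cell evaluations, and that they vanish outside a set $\cT$ of at most $n$ times determined by the seed. Put $\mu=\delta+\sum_s|W_s|$ with $\delta\in(0,1)$.

Given estimators of the quantities $z_s$ with second moments at most $\varsigma^2$, there is an estimator of $\sum_sW_sz_s$ with second moment at most $(\mu+\mu^2)\varsigma^2$. It makes at most $\mu$ calls in expectation and $(n/\delta)^{O(1)}$ further cell evaluations.
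\end{lem}

\begin{proof}
Let $\pi_s=\Pr(s\in\cT)$, $\pi=\sum_s\pi_s\le n$ and $k=\lceil n^4/\delta^2\rceil$. We may assume $\pi>0$. Draw $s$ with probability $\pi_s/\pi$. Draw $k$ independent seeds conditioned on $s\in\cT$, which needs no cell evaluation. Let $V$ be $\pi/k$ times the average of the resulting values of $\hat W_s$. Then $|V|\le n^2/k\le1$, and
\[
\E[V\mid s]=\frac{\pi W_s}{k\pi_s},\qquad k\,\E|V|\le\sum_s|W_s|+\frac{n^2}{\sqrt k}\le\mu.
\]
With probability $|V|$, call the estimator $\hat z_s$ and put $X=V\hat z_s/|V|$. Otherwise put $X=0$. The sum of $k$ independent copies of $X$ has mean $\sum_sW_sz_s$, whose norm is at most $\mu\varsigma$. Its variance is at most $k\E|X|^2\le\mu\varsigma^2$, and it makes $k\E|V|\le\mu$ calls in expectation.
\end{proof}

The second lemma shows that the nonlinear part of a function of the state requires very few calls. Let $a_s$ be given by Proposition~\ref{prop:pilot} with accuracy $\delta$.

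\begin{lem}[Nonlinear remainder]\label{lem:tangent}
Let $\psi$ be a vector- or matrix-valued function on $\cH$ such that $\psi$, $D\psi$ and $D^2\psi$ are bounded by $C$, and one cell evaluation provides $\psi$ and $D\psi$. Let $Z$ be an estimator of $h_s-h_0$ with second moment at most $\sigma^2$, where $\sigma\ge1$. Then
\[
\psi(h_s)-\E[D\psi(a_s)](h_s-h_0)
\]
has an estimator with second moment at most $C$, independently of $\sigma$. In expectation, it makes at most $C\delta\sigma^2$ calls of $Z$ and $(M/\delta)^{O(r)}$ further cell evaluations.
\end{lem}

\begin{proof}
Write $h=h_s$, $\psi_a(v)=\psi(a)+D\psi(a)(v-a)$, $\delta_l=2^{-l}\delta$ and $a^0=a_s$. For $l\ge1$, let $\bar h^l$ be the mean of $\lceil\sigma^2/\delta_l^2\rceil$ copies of $h_0+Z$. Let $a^l$ be the coordinatewise median of five further such means, projected onto $\cH$. By Chebyshev's inequality, a coordinate of the median has error above $x\delta_l$ with probability at most $10x^{-6}$. Hence $\E\|a^l-h\|^4\le C\delta_l^4$ for all $l\ge0$.

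Using independent $a^l$, $a^{l-1}$ and $\bar h^l$, define
\[
\Delta_l=\psi_{a^l}(\bar h^l)-\psi_{a^{l-1}}(\bar h^l)
=\psi_{a^l}(h)-\psi_{a^{l-1}}(h)+\big(D\psi(a^l)-D\psi(a^{l-1})\big)(\bar h^l-h).
\]
The last term has mean zero, and $|\psi_a(h)-\psi(h)|\le C\|a-h\|^2$. Therefore $\E|\Delta_l|^2\le C\delta_l^4$ and $\sum_{l\ge1}\E\Delta_l=\psi(h)-\E\psi_{a^0}(h)$.

Let $\chi_l$ be independent Bernoulli variables with means $\delta_l^3$. We return
\[
\psi_{a^0}(h_0)+\sum_{l\ge1}\chi_l\delta_l^{-3}\Delta_l,
\]
computing $\Delta_l$ only if $\chi_l=1$. The $l$-th term has $L^2$ norm at most $C\delta_l^{1/2}$. The series thus converges in $L^2$, and the estimator has the required mean and second moment. The expected number of calls is at most $\sum_l11\lceil\sigma^2/\delta_l^2\rceil\delta_l^3\le22\delta\sigma^2$.
\end{proof}

Let $A_s=DF_s(h_{s-1})$ and $\bar A_s=\E\,DF_s(a_{s-1})$, so that $|A_s-\bar A_s|\le C\delta$. The next lemma will be applied first to the state and then to its derivative.

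\begin{lem}[Subcritical recursion]\label{lem:rec}
Let $\xi_s$ be vectors or matrices with $\xi_0=0$. For each $\delta\in(0,1)$, define $\omega_s$ by
\[
\xi_s=\xi_{s-1}+\Lambda(\bar A_s\xi_{s-1}+\omega_s).
\]
Suppose that every estimator of $\xi_{s-1}$ with second moment at most $\sigma^2$, $\sigma\ge1$, yields an estimator of $\omega_s$ with second moment at most $C(1+\delta\sigma^2)$. Suppose that, in expectation, the latter makes at most $C\delta\sigma^2$ calls and $(M/\delta)^{O(r)}$ further cell evaluations. Then every $\xi_t$ has an estimator with second moment at most $C$ and expected cost $M^{O(r)}$.
\end{lem}

\begin{proof}
\emph{An exact identity.} Let $K_{t,s}=\Lambda(I-\Lambda)^{t-s}$ and $z_s=(I+\bar A_s)\xi_{s-1}+\omega_s$. Then $\xi_t=\sum_{s=1}^tK_{t,s}z_s$. With $\bar G=\E\hat G$, direct substitution gives
\begin{equation}\label{eq:identity}
\xi_t=\sum_{s=1}^t\bar G_{t,s}\omega_s+\sum_{k=1}^tR_{t,k}z_k,\qquad
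R_{t,k}:=K_{t,k}-\bar G_{t,k}+\sum_{s=k+1}^t\bar G_{t,s}(I+\bar A_s)K_{s-1,k}.
\end{equation}

The expression for $R$ vanishes if $(\bar G,\bar A)$ is replaced by $(G,A)$. Indeed, for an arbitrary sequence $z'$, the sequence $u_t=\sum_sK_{t,s}z'_s$ solves \eqref{eq:lin} with $w_s=z'_s-(I+A_s)u_{s-1}$, and we can compare the coefficients of $z'_k$ in $u_t=\sum_sG_{t,s}w_s$. Since $\sum_k|K_{s,k}|\le d$, Proposition~\ref{prop:pilot} yields
\begin{equation}\label{eq:mass}
\sum_s|\bar G_{t,s}|\le C,\qquad\sum_k|R_{t,k}|\le C\delta.
\end{equation}

\emph{Sampling the weights.} For each unit $i$, draw a lag $l\ge0$ with probability $\alpha_i(1-\alpha_i)^l$. If $t-l\ge1$, place a one in entry $(i,i)$ at time $t-l$. This defines matrices $\hat K_{t,s}$ with means $K_{t,s}$, supported on at most $d$ times.

In the formula for $R$, replace $\bar G$ by $\hat G$, $K$ by $\hat K$, and $\bar A_s$ by $DF_s(a_{s-1})$, all independently. Only the terms with $s\in\cT$ have to be computed. The result has mean $R$ and satisfies the hypotheses of Lemma~\ref{lem:sample} with some $n=(M/\delta)^{O(r)}$. So does $\hat G$.

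\emph{Induction on $t$.} Suppose that $\xi_0,\dots,\xi_{t-1}$ have estimators $Z_0,\dots,Z_{t-1}$ with second moments at most $\sigma^2$. Then $(I+DF_s(a_{s-1}))Z_{s-1}+\hat\omega_s$ estimates $z_s$, with second moment and expected number of calls at most $C\sigma^2$.

Apply Lemma~\ref{lem:sample} to both sums in \eqref{eq:identity}. By \eqref{eq:mass}, the resulting estimator $Z_t$ satisfies
\[
\E|Z_t|^2\le C_1(1+\delta\sigma^2),\qquad \E[\text{number of direct calls of }Z_0,\dots,Z_{t-1}]\le C_1\delta\sigma^2 .
\]
Here $C_1=M^{O(1)}$ is at least one and does not depend on $t$, $\delta$ or $\sigma$. Choose $\sigma^2=2C_1$ and $\delta=1/(4C_1^2)$. The first bound is then at most $\sigma^2$, which closes the induction, and the second equals $1/2$.

Whether a call is made is independent of its internal randomness. The expected costs therefore satisfy $c_0=0$ and $c_t\le M^{O(r)}+\frac12\max_{s<t}c_s$. This gives $c_t\le M^{O(r)}$ for all $t$.
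\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{States.} For $\xi_s=h_s-h_0$, we have $\omega_s=F_s(h_{s-1})-\bar A_s(h_{s-1}-h_0)$. Lemma~\ref{lem:tangent} verifies the hypothesis of Lemma~\ref{lem:rec}, which yields an estimator $Z_t$ of $h_t-h_0$.

Now add the product of independent copies of $D\psi(a_t)$ and $Z_t$ to the estimator of Lemma~\ref{lem:tangent}. This estimates $\psi(h_t)$ with second moment at most $C$ and expected cost $M^{O(r)}$. By Assumption~\ref{ass:reg}, we may take $\psi$ to be $DF_{t+1}$, $\partial_\theta F_{t+1}$, $\ell_t$, $D\ell_t$ or $\partial_\theta\ell_t$. The constants do not depend on $p$, because the Frobenius norm of a $d\times p$ matrix is at most $\sqrt d$ times its operator norm.

\emph{Derivatives.} The matrices $U_s=\partial h_s/\partial\theta$ satisfy
\[
U_s=U_{s-1}+\Lambda\big(A_sU_{s-1}+\partial_\theta F_s(h_{s-1})\big),
\]
where $U_0$ is known and $|U_0|\le C$. For $\xi_s=U_s-U_0$, we obtain
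\[
\omega_s=A_sU_0+\partial_\theta F_s(h_{s-1})+(A_s-\bar A_s)\xi_{s-1}.
\]
The first two terms are covered by the previous paragraph. For the third, average $\lceil\delta^{-2}\rceil$ estimates of $A_s$ and subtract $DF_s(a_{s-1})$. The result has mean $A_s-\bar A_s$ and second moment at most $C\delta^2$. With probability $\delta$, multiply it by $\delta^{-1}$ times an independent estimate of $\xi_{s-1}$, and otherwise return zero. This estimator has second moment at most $C\delta\sigma^2$ and makes $\delta$ calls in expectation. Hence Lemma~\ref{lem:rec} applies again and yields an estimator of $U_t$.

\emph{Gradient.} Draw $t$ uniformly from $\{1,\dots,T\}$ and insert independent estimators into $\partial_\theta\ell_t(h_t)+D\ell_t(h_t)U_t$. The result has mean $\nabla P(\theta)$ and second moment at most $C$. Averaging $\lceil C/\nu^2\rceil$ copies proves the theorem. The same averaging applies to the estimators of $\ell_t(h_t)$ and $h_t$.
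\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
By \eqref{eq:linest}, $|U_t|\le C$. A second derivative of $h_t$ in unit parameter directions solves \eqref{eq:lin} with an input bounded by $C$. Hence $\nabla P$ is Lipschitz on $\Theta$ with a constant $1/\gamma=M^{O(1)}$.

The rest is the standard argument \citep{GLZ}. Let $\theta^+=\Pi(\theta-\gamma\hat g)$ and $e=\hat g-\nabla P(\theta)$. Smoothness and the projection inequality give
\[
P(\theta^+)\le P(\theta)-\frac{|\theta^+-\theta|^2}{4\gamma}+\gamma|e|^2.
\]
At $\theta$, the norm in the corollary is at most $|\theta^+-\theta|/\gamma+|e|$. Its square is therefore at most $8(P(\theta)-P(\theta^+))/\gamma+10|e|^2$. For an iterate chosen uniformly among the first $k$, the expected square is at most $16B/(\gamma k)+10\nu^2$. Take $\nu=\epsilon/5$ and $k=\lceil32B/(\gamma\epsilon^2)\rceil$.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

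\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $h_0=0$, $h_t=h_{t-1}+(x_t-h_{t-1})/\tau$ and $\ell_t=(\theta h_t-y_t)^2$, with $\theta\in[-1,1]$ and $\alpha_1=1/\tau$. The two data sequences, labelled $\pm$, consist of six blocks of length $\tau$. We set $x=1$ on the first block, $y=\pm1$ on the third and $y=\mp1$ on the fifth. All other values are zero.

A window of length $N\le\tau$ meets at most one nonzero block. Shifting by $2\tau$ matches the windows that meet the third block of one sequence with those that meet the fifth block of the other. The two multisets of windows therefore coincide.

The objectives are $P^\pm(\theta)=a\theta^2\mp2b\theta+1/3$ with $0\le a\le1$. Put $\kappa=(1-1/\tau)^\tau\in[1/4,1/e]$. On the third block, $h_t\ge(1-\kappa)\kappa^2$ and $h_{t+2\tau}=\kappa^2h_t$. Thus
\[
b\ge(1-\kappa^2)(1-\kappa)\kappa^2/6\ge1/200.
\]
The output of the method has the same law on both sequences. We have $(P^++P^-)/2\ge1/3$ everywhere, whereas $P^\pm(\pm b)\le1/3-b^2$. The average of the two expected regrets is thus at least $b^2$, which proves the first claim.

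The two gradients differ by $4b$, and the event $N\le\tau$ contributes equally to both means. The Cauchy--Schwarz inequality gives $4b\le2\sigma\sqrt{\Pr(N>\tau)}$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a chain of units, each of which stretches a pulse by a factor $Q$. Put
\[
\eta=\frac1{4r},\qquad v=\frac{\eta^4}{1024},\qquad Q=\lfloor\eta v\Gamma\rfloor,\qquad n_i=\frac{Q^i}{v},\qquad\alpha_i=Q^{1-i}.
\]
The condition on $\Gamma$ gives $Q\ge\sqrt\Gamma$ and $1/\Gamma\le v$. With $\varphi(z)=\max\{z,0\}^4/512$, zero initial state, and the convention $h_{t-1,0}=x_t\in\{0,1\}$, let
\[
h_{t,i}=h_{t-1,i}+\alpha_i\big(\varphi(h_{t-1,i-1}-h_{t-1,i})-h_{t-1,i}/\Gamma\big),\qquad i=1,\dots,r.
\]
We use the loss $(\theta h_{t,r})^2$ at $\theta=1$, and $T=3n_r$.

On $[-4,4]$, we have $0\le\varphi'\le1/2$. Each new coordinate is therefore a convex combination of $h_{t-1,i}$, $h_{t-1,i-1}$ and $0$, and $\|I+DF_t\|\le1-1/\Gamma$ on $\cH$. Both assumptions hold with $B=100$, so $M\le\Gamma^2$. The trajectory stays in $[0,1]^r$.

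Suppose that coordinate $i-1$ is at least $a\le1$ at $n_{i-1}$ consecutive times. At each of these times at which coordinate $i$ is at most $a-\eta$, it increases by at least $\alpha_i(2v-v)=1/n_{i-1}$. It therefore exceeds $a-\eta$ within $n_{i-1}$ steps. It never decreases by more than $\alpha_i/\Gamma$ per step, and $n_i\alpha_i/\Gamma\le\eta$. Hence it is then at least $a-2\eta$ at $n_i$ consecutive times.

Divide the first $n_r$ times into $Q^r$ blocks of length $n_0$. Let the input be one on a single block and zero elsewhere. By induction, coordinate $r$ is at least $1-2r\eta=1/2$ at $n_r$ consecutive times. These start no later than $n_r+\sum_{i<r}n_i\le2n_r$. Thus $\nabla P(1)\ge1/6$, whereas the zero input gives $\nabla P(1)=0$.

By Markov's inequality, the algorithm errs by $1/12$ or more with probability at most $0.144$. With the same random seed, its runs on the zero input and on a pulse input agree until it reads the block containing the pulse. On the zero input, it must therefore read each block with probability at least $1-2\cdot0.144>1/2$. Summing over the blocks gives at least $Q^r/2\ge\Gamma^{r/2}/2$ reads in expectation.
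\end{proof}

\end{document}
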